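# A Short Proof of the Rounding Theorem for Generalized Assignment with Minimum Quantities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the generalized assignment problem with minimum quantities, in which the load of every open bin must lie between a minimum quantity and a capacity. Suppose that each minimum quantity is at least $\delta>1$ times the largest item size in its bin. Krumke and Thielen proved that any feasible fractional packing into a given set of bins can then be rounded in polynomial time without loss of profit, provided that the minimum quantities are scaled by $1-\frac1\delta$ and the capacities by $1+\frac1\delta$. We give a short proof of this theorem by a single induction that treats items and bins alike. It consists of a count of linear equations and one application of the triangle inequality, and it needs no sorting, no auxiliary graph, and no integrality theorem. For a fixed number of bins, their dual approximation result follows under the same size assumption.

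*Keywords:* assignment problems, minimum quantities, rounding, approximation algorithms

## 1. Introduction

In the generalized assignment problem (GAP), items are to be packed into bins of limited capacity so as to earn as much profit as possible. Both the size and the profit of an item depend on the bin that receives it. Krumke and Thielen [1] added the requirement that a bin may be used only if it is filled to a prescribed level. This leads to the following problem:

**Definition 1 (GAP with Minimum Quantities (GAP-MQ)).**

INSTANCE: Bins $j=1,\dots,m$, each with a minimum quantity $q_j$ and a capacity $B_j\ge q_j$, and items $i=1,\dots,n$, where item $i$ has size $s_{i,j}$ and profit $p_{i,j}$ in bin $j$. All numbers are nonnegative integers.

TASK: Choose a set $S$ of open bins and put each item into at most one of them, maximizing the total profit. The *load* of each bin $j\in S$, i.e., the total size of its items, must lie in $[q_j,B_j]$.

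Unless $\mathsf P=\mathsf{NP}$, GAP-MQ cannot be approximated within any factor in polynomial time, even with one bin [1]. One therefore looks for *dual* approximations. A *$(1,\beta)$-approximation algorithm* returns a packing whose profit is at least the optimum and in which each open bin $j$ has a load in $[q_j/\beta,\beta B_j]$. The main result of [1] is a rounding theorem that yields such an algorithm when the number of bins is fixed and the items are small compared to the minimum quantities. This paper gives a simpler proof of that theorem.

### 1.1. Previous Work

The proof in [1] adapts the method of Shmoys and Tardos [2]. The items in each bin are sorted by size and distributed over unit slots. Total unimodularity provides a suitable matching between items and slots, and two comparisons of consecutive slots bound the load from above and from below.

Essentially the same two-sided guarantee appears in work of Budish, Che, Kojima, and Milgrom [3] and of Saha and Srinivasan [4, Theorem 2.2]. The shortest earlier proof known to us is the *prefix proof*, which is used in [3] and is also presented in [4], where it is attributed to a referee. It sorts the items in each bin and confines every prefix sum of the variables between the floor and the ceiling of its fractional value. It then shows that the resulting polytope is integral and recovers the loads by summation by parts.

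A second family of arguments goes back to Beck and Fiala [5]. Here, the fractional solution is moved within the solution space of some of the constraints until another variable becomes integral. Kumar, Marathe, Parthasarathy, and Srinivasan [6] apply this idea to scheduling and switch to unweighted rounding once the fractional support consists of even cycles. Lau, Ravi, and Singh [7, Section 3.2] obtain the upper load bound for GAP by iterative relaxation.

Closest to our argument is Saha and Srinivasan's own proof of their theorem, a random walk in a changing polytope. When a bin has two fractional items left, they replace its load constraint by one of two inequalities, depending on whether the two fractions add up to more than one. Their theorem also respects cardinality bounds and preserves marginals, which accounts for part of the length of their proof. Related recent rounding results concern weighted matroid bases [8] and weighted bipartite graphs [9].

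For classical GAP with a fixed number of bins, dual approximations can also be obtained by dynamic programming [10]. That approach has $m$ in the exponent of $n$ and does not round a given fractional solution.

### 1.2. Our Contribution

We prove the rounding theorem of [1] at full strength, for any number of bins. The theorem is not new, and we borrow three ideas: the move in a null space [5, 6], the choice of its sign by the objective as in pipage rounding [11], and the special role of bins with two fractional items [4, 6].

Our contribution is a formulation in which the remaining work disappears. We view a fractional packing as a matrix and allow arbitrary weights in $[0,1]$ on every row and every column. For a row or column with two fractional entries, the error bound for unit weights implies the bound for all weights, so its weights may simply be reset to one. The result is another instance of the same problem, and induction applies.

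No inequality has to be maintained along the way. The item constraints, the capacities, and the minimum quantities all follow from one estimate. The count of equations that we need is a simpler form of the count used in [4] for just one step of the prefix proof, the integrality of the polytope. Table 1 compares the proofs.

| Proof | Sorting | Auxiliary structure | Source of integrality | Load estimate |
|---|---|---|---|---|
| Slots [1, 2] | yes | item–slot graph | matching polytope | two shifted sums |
| Prefixes [3, 4] | yes | $2n$ inequalities per bin | polytope of two laminar families | summation by parts |
| Random walk [4] | no | changing system of inequalities | count of tight constraints | case analysis for each bound |
| This paper | no | none (weights are reset) | count of equations | inequality (2) |

Table 1: Ingredients of the proofs.

Beyond basic linear algebra, we use only the fact that Gaussian elimination solves rational linear systems in polynomial time [12]. As in [1], the approximation algorithm also uses that linear programs can be solved in polynomial time [12].

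## 2. GAP-MQ with Small Items

In this section, we state the rounding theorem and derive its consequences. The fractional packings into a set $S\subseteq\{1,\dots,m\}$ of open bins are the feasible solutions of the linear program

$$
\begin{aligned}
\max\quad &\sum_{i=1}^n\sum_{j\in S}p_{i,j}x_{i,j}\\
\text{s.t.}\quad &\sum_{j\in S}x_{i,j}\le 1 &&\forall\, i\in\{1,\dots,n\}\\
&q_j\le\sum_{i=1}^n s_{i,j}x_{i,j}\le B_j &&\forall\, j\in S\\
&x_{i,j}\ge 0 &&\forall\, i\in\{1,\dots,n\},\ j\in S.
\end{aligned}
\tag{LP(S)}
$$

The main theorem reads as follows. The number of bins is part of the input here.

**Theorem 1 ([1, Theorem 11]).** *Let $\delta>1$ and suppose that $q_j\ge\delta s_{i,j}$ for all $i,j$. From any rational feasible solution $x$ of (LP(S)) with profit $P$, one can compute in polynomial time a matrix $\bar x\in\{0,1\}^{n\times|S|}$ that assigns each item to at most one bin, has profit at least $P$, and satisfies*

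$$
\Big(1-\frac1\delta\Big)q_j\le\sum_{i=1}^n s_{i,j}\bar x_{i,j}\le\Big(1+\frac1\delta\Big)B_j\qquad\forall\, j\in S.
$$

To obtain an algorithm for GAP-MQ, we proceed as in [1]. We solve (LP(S)) for all $2^m$ sets $S$ and round the most profitable solution found. An optimal packing, possibly the empty one, is feasible for one of these programs. Hence, the rounded solution has at least the optimum profit, which gives:

**Theorem 2 ([1, Theorem 12]).** *Suppose that $m$ is fixed, $\delta>1$, and $q_j\ge\delta s_{i,j}$ for all $i,j$. Then one can compute in polynomial time a packing whose profit is at least the optimum of the GAP-MQ instance and in which every open bin $j$ has a load between $(1-\frac1\delta)q_j$ and $(1+\frac1\delta)B_j$.*

For $\delta=2$, the loads lie in $[\frac12q_j,\frac32B_j]$, so we have:

**Corollary 3 ([1, Corollary 13]).** *GAP-MQ with fixed $m$ and $q_j\ge 2s_{i,j}$ for all $i,j$ has a polynomial time $(1,2)$-approximation algorithm.*

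## 3. Matrix Rounding with Weighted Rows and Columns

In this section, we prove Theorem 1. Let $E$ be the set of positions of a matrix. A *line* is a row or a column, viewed as a subset of $E$. Each line $L$ carries its own weights $w_{L,e}\in[0,1]$ for $e\in L$, so every position has one weight in its row and another in its column. For $z\in\mathbb R^E$, we write

$$
w_L(z):=\sum_{e\in L}w_{L,e}\,z_e .
$$

A position $e$ is *fractional* in $x\in[0,1]^E$ if $0<x_e<1$. A *rounding* of $x$ is a matrix $\bar x\in\{0,1\}^E$ that differs from $x$ only at fractional positions. In particular, $|\bar x_e-x_e|<1$ for all $e$.

**Lemma 4.** *Given rational $x\in[0,1]^E$, profits $p\in\mathbb Q^E$, and rational weights in $[0,1]$, one can compute in polynomial time a rounding $\bar x$ of $x$ with $p\cdot\bar x\ge p\cdot x$ and*

$$
|w_L(\bar x-x)|<1\qquad\text{for every line }L. \tag{1}
$$

The rounding is found as follows:

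**Algorithm 1 (Rounding a Matrix).** *Repeat the following steps as long as the set $F$ of fractional positions of $x$ is nonempty. Then return $x$.*

**Step 1:** *For every line $L$ with $|L\cap F|=2$, reset all weights $w_{L,e}$ to $1$.*

**Step 2:** *Find $d\ne0$ that vanishes outside $F$ and satisfies $w_L(d)=0$ for every line $L$ with $|L\cap F|\ge2$. If $p\cdot d<0$, replace $d$ by $-d$.*

**Step 3:** *Replace $x$ by $x+\lambda d$, where $\lambda$ is maximal subject to $x+\lambda d\in[0,1]^E$.*

**Proof of Lemma 4.** *The vector $d$ exists.* The homogeneous system in Step 2 has $|F|$ unknowns. Since the rows are disjoint, they contribute at most $|F|/2$ equations, and so do the columns. If there are fewer than $|F|$ equations, there is a nonzero solution. Otherwise, both bounds are attained, so every line that meets $F$ does so in exactly two positions and has unit weights by Step 1. The row equations and the column equations then both add up to $\sum_{e\in F}d_e=0$. Thus, the $|F|$ equations are dependent, and again there is a nonzero solution.

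*The output is correct.* We use induction on $|F|$, for all weights simultaneously. The case $F=\emptyset$ is trivial. Otherwise, let $w'$ and $x'$ be the weights and the matrix after the first iteration. This iteration changes $x$ only on $F$, makes at least one more entry integral, and does not lower the profit. By induction, the remaining iterations return a rounding $\bar x$ of $x'$, and hence of $x$, such that $p\cdot\bar x\ge p\cdot x'\ge p\cdot x$ and $|w'_L(\bar x-x')|<1$ for all lines $L$.

If $|L\cap F|\le1$, then (1) holds for every rounding of $x$. For all other lines, Step 2 ensures that $w'_L(x')=w'_L(x)$, so $|w'_L(\bar x-x)|<1$. If $|L\cap F|\ge3$, this is (1) because $w'_L=w_L$. If $|L\cap F|=2$, it says that $|u+v|<1$, where $u$ and $v$ are the two entries of $\bar x-x$ on $L\cap F$. Let $a$ and $b$ be their respective weights in $w_L$, named so that $a\ge b$. Then

$$
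|au+bv|\le(a-b)|u|+b|u+v|\le a\max\{|u|,|u+v|\}<1, \tag{2}
$$

which is (1).

*The running time is polynomial.* There are at most $|E|$ iterations. Every nonzero coefficient in Step 2 is an input weight or $1$. Hence, Gaussian elimination and clearing denominators yield an integral $d$ whose encoding length is bounded by a fixed polynomial in that of the input. If $D$ is a common denominator of the entries of $x$ and position $e$ becomes integral in Step 3, then $\lambda\in\{-x_e/d_e,\,(1-x_e)/d_e\}$, so $D|d_e|$ is a common denominator afterwards. The length of the common denominator therefore grows only by a polynomial additive term per iteration, and all entries stay in $[0,1]$. □

It remains to choose the weights.

**Proof of Theorem 1.** The constraints of (LP(S)) imply that $x\in[0,1]^E$ for $E=\{1,\dots,n\}\times S$. Let $\sigma_j:=\max_i s_{i,j}$. We apply Lemma 4 with unit weights in every row and with the weights $s_{i,j}/\sigma_j$ in column $j$ (or zero weights if $\sigma_j=0$). The resulting $\bar x$ has profit at least $P$.

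For row $i$, inequality (1) gives $\sum_{j\in S}\bar x_{i,j}<\sum_{j\in S}x_{i,j}+1\le2$, so item $i$ is assigned to at most one bin. For column $j$, it gives

$$
\Big|\sum_{i=1}^n s_{i,j}\bar x_{i,j}-\sum_{i=1}^n s_{i,j}x_{i,j}\Big|\le\sigma_j\le\frac{q_j}{\delta}\le\frac{B_j}{\delta}.
$$

Since $q_j\le\sum_{i=1}^n s_{i,j}x_{i,j}\le B_j$, both load bounds follow. □

## 4. Future Research

Our aim has been a short proof, and we do not claim a better running time than that of the matching algorithm in [1]. The analysis allows any nonzero solution of the system in Step 2. It would be interesting to see whether a careful choice of this solution reduces the average violations below those reported in the experiments of [1].
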